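# Worst-Case Fluctuations of the Modified *CQ* Algorithm for the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximating curve of a consistent split feasibility problem makes at most $\|\tilde x\|^2/\varepsilon^2$ jumps of size $\varepsilon$ on its way to the minimum-norm solution $\tilde x$. The modified *CQ* algorithm of Wang and Xu has the same strong limit. We show that it need not obey any uniform bound on its jumps, even for systems of linear inequalities. For every nonincreasing, nonsummable null sequence of parameters $\alpha_n\in(0,1/2]$ and all small $\varepsilon$, we determine the worst-case number of jumps up to a factor depending only on the normalized step size. This number is finite if and only if $1/\alpha_n=O(1/\alpha_m+n-m)$ uniformly for $m\le n$. We also show that, in the worst case, Byrne's original algorithm makes of the order of $\sqrt{\ln N}$ jumps of a fixed size in $N$ steps.

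## 1. Introduction

Given a bounded linear operator $A:\mathscr H_1\to\mathscr H_2$ between real Hilbert spaces and closed convex sets $C\subset\mathscr H_1$, $Q\subset\mathscr H_2$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q.\tag{1.1}$$

We assume that solutions exist and write $\tilde x$ for the one of least norm. Byrne's *CQ* algorithm [2] is

$$x_{n+1}=P_CUx_n,\qquad U=I-\gamma A^*(I-P_Q)A,\qquad 0<\gamma<2/\|A\|^2.\tag{1.2}$$

It includes alternating projections, so by Hundal's example [3] its convergence may be only weak (see also [4, 5]).

Wang and Xu [6] gave two ways of reaching $\tilde x$ in norm. One is the approximating curve, formed by the minimizers of Tikhonov's functional. The other is the modified *CQ* algorithm

$$x_{n+1}=P_C[(1-\alpha_n)Ux_n].\tag{1.3}$$

Their theorem covers, in particular, every nonincreasing sequence $(\alpha_n)\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

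We ask how far this strong convergence can be made uniform over all problems. There is no uniform rate, and the curve may have infinite length [7]. The natural remaining measure is the number of *$\varepsilon$-fluctuations*, that is, of nonoverlapping jumps of size at least $\varepsilon$ [8, 9]. For the curve, an argument going back to Halpern [10] (see also [11]) bounds this number by $\|\tilde x\|^2/\varepsilon^2$.

Less is known about the algorithm. The points $(1-\alpha_n)Ux_n$ form a Halpern iteration for the averaged mapping $UP_C$. Such iterations converge whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$ [12]. For the monotone sequences above they have rates of metastability independent of the mapping [11, 13, 14], a property weaker than a uniform fluctuation bound. Jones, Ostrovskii, and Rosenblatt [15] proved an $O(\varepsilon^{-2})$ fluctuation bound for ergodic averages, which are Halpern iterates of a *linear* mapping with harmonic parameters. Gupta, Balakrishnan, and Ramdas [16] found long gradient paths for quadratic functions, but length alone does not produce jumps of a fixed size. We are not aware of a published lower bound for the fluctuations of (1.3), or of a description of their dependence on $(\alpha_n)$.

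The aim of this paper is to supply both for nonincreasing parameters in $(0,1/2]$. Cut the time axis into consecutive windows on each of which the $\alpha_n$ add up to about one. Let $\ell_j$ be the length of the $j$th window, and let $W(k)$ be the supremum of the sums of $k$ of the numbers $1+\ln(\ell_j/\ell_{j-1})$. Consider all problems with $x_0\in C$, $\|x_0\|\le1$, $\|\tilde x\|\le1$ and $\gamma\|A\|^2\le\theta<2$. We prove that, for small $\varepsilon$, the worst-case number of $\varepsilon$-fluctuations is

$$\varepsilon^{-1}\sqrt{W(\lceil\varepsilon^{-2}\rceil)}\tag{1.4}$$

up to a factor depending only on $\theta$. It is finite exactly when there is a constant $\Omega$ such that

$$\frac1{\alpha_n}\le\Omega\Big(\frac1{\alpha_m}+n-m\Big),\qquad 0\le m\le n.\tag{1.5}$$

This is a relaxed form of Lions's condition $\alpha_n-\alpha_{n+1}=o(\alpha_{n+1}^2)$ [17]. A condition of Lions's type is thus unnecessary for convergence but necessary for uniformity. When (1.5) fails, as it does for $\alpha_n=1/((n+3)\ln(n+3))$, the number of $\varepsilon$-fluctuations on a single system of linear inequalities in $\ell^2$ can exceed any prescribed monotone function of $\varepsilon$.

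Our examples use Hundal's spiral through an orthonormal sequence [3, 4]. The idea of steering a gradient trajectory through such a sequence is Baillon's [18]. What we add is a realization by linear inequalities that withstands the damping and makes $\nu$ turns in time $e^{O(\nu^2)}$, which turns out to be optimal. The upper bound localizes, along the approximating curve, a weighted energy estimate of the kind introduced by Brezis [19].

Section 2 fixes notation. Section 3 compares the algorithm with the curve and proves the upper bound in (1.4). Section 4 constructs the examples and proves the lower bound. Section 5 derives criterion (1.5) and treats Byrne's algorithm.

## 2. Preliminaries

Fix $\theta\in(0,2)$ and put $\kappa=1-\theta/2$. The letter $K$ denotes positive constants that depend only on $\theta$ and may change from line to line. Unless stated otherwise,

$$\tfrac12\ge\alpha_0\ge\alpha_1\ge\cdots>0,\qquad \alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty.\tag{2.1}$$

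A *normalized problem* is a consistent SFP together with a step size $\gamma>0$ and a starting point $x_0\in C$ such that $\gamma\|A\|^2\le\theta$, $\|x_0\|\le1$ and $\|\tilde x\|\le1$.

*Definition 2.1.* A sequence $(x_n)$ *has $k$ $\varepsilon$-fluctuations* if there are indices

$$p_1<q_1\le p_2<q_2\le\cdots\le p_k<q_k\tag{2.2}$$

with $\|x_{q_i}-x_{p_i}\|\ge\varepsilon$ for every $i$. For given $(\alpha_n)$ and $\theta$, let $\Phi(\varepsilon)\in[0,\infty]$ be the supremum of such $k$ over the sequences (1.3) generated by normalized problems.

Set $n_0=0$, and let $n_{j+1}$ be the least integer with $\sum_{n_j\le n<n_{j+1}}\alpha_n\ge1$. The $j$th *window* is $I_j=\{n_j,\dots,n_{j+1}-1\}$. Its length is $\ell_j=n_{j+1}-n_j$, and we put $\ell_{-1}=1$. By (2.1),

$$1\le\sum_{n\in I_j}\alpha_n\le\frac32,\qquad \ell_{j-1}\le\ell_j\to\infty,\qquad\frac1{\ell_j}\le\alpha_{n_j}\le\frac3{2\ell_{j-1}}.\tag{2.3}$$

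Define

$$w_j=1+\ln\frac{\ell_j}{\ell_{j-1}},\qquad W(k)=\sup\Big\{\sum_{j\in S}w_j:\ S\subset\{0,1,\dots\},\ |S|=k\Big\}.\tag{2.4}$$

Then $W$ is nondecreasing, $k\le W(k)\le\infty$, and $W(rk)\le rW(k)$ for positive integers $r,k$.

Let $f(x)=\frac\gamma2\|(I-P_Q)Ax\|^2$, so that $U=I-\nabla f$. This function is convex and its gradient is $\theta$-Lipschitz. The descent lemma and the Baillon–Haddad theorem (see [20]) give

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac\theta2\|y-x\|^2,\tag{2.5}$$

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\frac1\theta\|\nabla f(x)-\nabla f(y)\|^2.\tag{2.6}$$

Put $F_\beta(x)=2f(x)+\beta\|x\|^2$. For $\beta>0$ let $z_\beta$ minimize $F_\beta$ on $C$, and let $z_0=\tilde x$. This is the approximating curve of [6], with its parameter multiplied by $\gamma$.

**Lemma 2.2** (see [6]). *The curve $\beta\mapsto z_\beta$ is continuous, $\|z_\beta\|$ is nonincreasing and at most $\|\tilde x\|$, and*

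$$\langle\nabla f(z_\beta)+\beta z_\beta,\,x-z_\beta\rangle\ge0,\qquad x\in C.\tag{2.7}$$

*Under* (2.1), *the sequence* (1.3) *converges strongly to $\tilde x$.*

By (2.7), $F_\beta(x)\ge F_\beta(z_\beta)+\beta\|x-z_\beta\|^2$ on $C$. Adding the cases $(\beta,x)=(a,z_b)$ and $(b,z_a)$, we obtain

$$\|z_a-z_b\|^2\le\frac{a-b}{a+b}\big(\|z_b\|^2-\|z_a\|^2\big),\qquad a\ge b>0.\tag{2.8}$$

The bound $\|\tilde x\|^2/\varepsilon^2$ for the fluctuations of the curve follows by telescoping.

## 3. The Algorithm and the Approximating Curve

We begin with two estimates for a single step.

**Lemma 3.1.** *Let $x\in C$, $\beta,b\ge0$, and $x^+=P_C[Ux/(1+\beta)]$. Then*

$$2\kappa\|x^+-x\|^2\le F_\beta(x)-F_\beta(x^+),\tag{3.1}$$

$$(1+\beta)\|x^+-z_b\|^2+\kappa\big(F_b(x^+)-F_b(z_b)\big)+(\beta-b)\big(\|x^+\|^2-\|z_b\|^2\big)\le\|x-z_b\|^2.\tag{3.2}$$

*Proof.* For $y\in C$ we have $\langle x-\nabla f(x)-(1+\beta)x^+,x^+-y\rangle\ge0$. Equivalently,

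$$(1+\beta)\|x^+-y\|^2+\beta\big(\|x^+\|^2-\|y\|^2\big)+\Gamma\le\|x-y\|^2,\tag{3.3}$$

where $\Gamma=2\langle\nabla f(x),x^+-y\rangle+\|x^+-x\|^2$. By convexity and (2.5),

$$\Gamma\ge2f(x^+)-2f(y)+(2\kappa-1)\|x^+-x\|^2.\tag{3.4}$$

Taking $y=x$ proves (3.1).

Now take $y=z_b$. By (2.6) and Young's inequality,

$$2\langle\nabla f(x)-\nabla f(y),x^+-y\rangle\ge-\frac\theta2\|x^+-x\|^2.$$

By (2.7),

$$2\langle\nabla f(y),x^+-y\rangle\ge-2b\langle y,x^+-y\rangle\ge-b\big(\|x^+\|^2-\|y\|^2\big).$$

Therefore

$$\Gamma\ge-b\big(\|x^+\|^2-\|y\|^2\big)+\kappa\|x^+-x\|^2.\tag{3.5}$$

Average (3.4) and (3.5) with weights $\kappa$ and $1-\kappa$. The coefficient of $\|x^+-x\|^2$ becomes $\kappa^2\ge0$, and substitution in (3.3) gives (3.2). □

Put $\beta_n=\alpha_n/(1-\alpha_n)\le2\alpha_n$ and $a_j=\beta_{n_j}$. Step $n$ of (1.3) is the step of Lemma 3.1 with $\beta=\beta_n$.

**Proposition 3.2.** *For every normalized problem there are numbers $d_j\ge0$ with $\sum_jd_j^2\le K$ such that*

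$$\max_{n\in I_j}\|x_n-z_{a_{j+1}}\|\le d_j,\qquad\sum_{n\in I_j}\|x_{n+1}-x_n\|\le d_j\sqrt{w_j}.\tag{3.6}$$

*Proof.* Define

$$\eta_j=1-\frac{a_{j+1}}{a_j},\qquad\delta_j=\|z_{a_{j+1}}\|^2-\|z_{2a_j/\kappa}\|^2,\qquad\sigma_j=\eta_j\delta_j.$$

We first show that

$$\sum_j\sigma_j\le2+\ln(2/\kappa).\tag{3.7}$$

Let $\mu$ be the Stieltjes measure of $t\mapsto-\|z_t\|^2$ on $(0,\infty)$. Its total mass is at most one, and $\delta_j=\mu([a_{j+1},2a_j/\kappa])$. For fixed $t>0$, the indices with $a_{j+1}\le t\le2a_j/\kappa$ form a finite interval $[j_1,j_2]$, possibly empty. The two extreme indices contribute at most $2$ to the sum of the $\eta_j$. Since $\eta_j\le\ln(a_j/a_{j+1})$, the interior indices, if any, contribute at most $\ln(a_{j_1+1}/a_{j_2})\le\ln(2/\kappa)$. Integration in $t$ proves (3.7).

Next we construct an energy that decreases throughout a window. Fix $j$ and write $a=a_j$, $b=a_{j+1}$, $B=2a/\kappa$. On $C$ define

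$$G(x)=F_b(x)-F_b(z_b),\qquad V(x)=\|x\|^2-\|z_B\|^2,\qquad\widehat V=V+\frac{G}{B-b}.$$

We have $G\ge0$. We also have $\widehat V\ge0$, because

$$(B-b)\widehat V(x)=F_B(x)-F_B(z_B)+G(z_B).$$

For $n_j\le n\le n_{j+1}$ let $s_n=\beta_n-b$ and $\tau_n=s_n/(B-b)\in[0,\kappa/2]$, and set

$$H_n=\frac{G+s_nV}{1-\tau_n}=G+\frac{s_n}{1-\tau_n}\widehat V,\qquad h_n=H_n(x_n).\tag{3.8}$$

The second expression shows that $H_n\ge H_{n+1}\ge0$. The function $G+s_nV$ differs from $F_{\beta_n}$ by a constant, so (3.1) yields

$$2\kappa\|x_{n+1}-x_n\|^2\le h_n-h_{n+1},\qquad n\in I_j.\tag{3.9}$$

Write $E_j=F_{a_j}(x_{n_j})-F_{a_j}(z_{a_j})$. From the identity $G+(a-b)V=F_a-F_a(z_b)+a\sigma_j$ and from $s_{n_{j+1}}=0$, we get

$$h_{n_j}\le2E_j+2a_j\sigma_j,\qquad h_{n_{j+1}}=E_{j+1}.\tag{3.10}$$

We now estimate $r_n=\|x_n-z_b\|^2$. Observe that

$$\kappa G+s_nV=(\kappa-\tau_n)G+s_n\widehat V\ge\frac\kappa2H_n,\qquad s_n\delta_j\le\beta_n\sigma_j.$$

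Hence (3.2) implies

$$(1+\beta_n)r_{n+1}+\frac\kappa2h_{n+1}\le r_n+\beta_n\sigma_j,\qquad n\in I_j.\tag{3.11}$$

In particular, $r_{n+1}\le(1-\alpha_n)r_n+\alpha_n\sigma_j$.

Let $D_j=\|x_{n_j}-z_{a_j}\|^2$ and $\rho_j=2D_j+5\sigma_j$. By (2.8), $\|z_a-z_b\|^2\le\sigma_j$, so $r_{n_j}\le2D_j+2\sigma_j$. It follows that

$$r_n\le\rho_j\quad(n\in I_j),\qquad D_{j+1}\le e^{-1}r_{n_j}+\sigma_j\le\frac2eD_j+2\sigma_j.\tag{3.12}$$

As $D_0\le4$ and $2/e<1$, (3.7) and (3.12) give $\sum_j\rho_j\le K$.

Summing (3.11) over $I_j$, and using $\sum_{n\in I_j}\beta_n\le3$ and the monotonicity of $h_n$, we find

$$\ell_jE_{j+1}\le\sum_{n\in I_j}h_{n+1}\le\frac{2\rho_j}\kappa.\tag{3.13}$$

Finally, put

$$d_j^2=\rho_j+\sum_{k=0}^{\ell_j-1}(k+\ell_{j-1})\|x_{n_j+k+1}-x_{n_j+k}\|^2.$$

Summation by parts in (3.9), followed by (3.10), (3.13) and $a_j\ell_{j-1}\le3$, gives

$$2\kappa(d_j^2-\rho_j)\le\ell_{j-1}h_{n_j}+\sum_{n\in I_j}h_{n+1}\le2\ell_{j-1}E_j+6\sigma_j+\frac{2\rho_j}\kappa.$$

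For $j\ge1$ we have $\ell_{j-1}E_j\le2\rho_{j-1}/\kappa$ by (3.13), while $E_0\le\theta\|x_0-\tilde x\|^2+\|x_0\|^2\le9$. Thus $\sum_jd_j^2\le K$.

The first inequality in (3.6) follows from (3.12). The second follows from the Cauchy–Schwarz inequality, since

$$\sum_{k=0}^{\ell_j-1}\frac1{k+\ell_{j-1}}\le1+\sum_{k=\ell_{j-1}}^{\ell_j-1}\frac1{k+1}\le w_j.\qquad\square$$

**Theorem 3.3.** *Assume* (2.1). *For $0<\varepsilon\le1$,*

$$\Phi(\varepsilon)\le K\varepsilon^{-1}\sqrt{W(\lceil\varepsilon^{-2}\rceil)}.\tag{3.14}$$

*Moreover, for every normalized problem and all indices* (2.2),

$$\sum_i\|x_{q_i}-x_{p_i}\|^2\le K\sqrt{W(1)}.\tag{3.15}$$

*Proof.* Consider first the pairs with $p_i\in I_j$, $q_i\in I_{j'}$ and $j<j'$. By (3.6) and (2.8),

$$\|x_{q_i}-x_{p_i}\|^2\le3\big(d_j^2+d_{j'}^2+\|z_{a_{j'+1}}\|^2-\|z_{a_{j+1}}\|^2\big).$$

Each window occurs at most once as $I_j$ and once as $I_{j'}$, and the differences of squared norms add up to at most one. These pairs therefore contribute at most $K$ to (3.15). At most $K\varepsilon^{-2}$ of them are $\varepsilon$-fluctuations, which is within (3.14) because $W(k)\ge k$.

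The pairs lying in a single window $I_j$ have jumps of size at most $2d_j$ and of total size at most $d_j\sqrt{w_j}$. Their squares add up to at most $2d_j^2\sqrt{w_j}$, and (3.15) follows.

Such a pair can be an $\varepsilon$-fluctuation only if $j\in S=\{j:d_j\ge\varepsilon/2\}$, and $|S|\le K\varepsilon^{-2}$. The number of these fluctuations is at most

$$\varepsilon^{-1}\sum_{j\in S}d_j\sqrt{w_j}\le K\varepsilon^{-1}\Big(\sum_{j\in S}w_j\Big)^{1/2}.$$

Since $W(rk)\le rW(k)$, this proves (3.14). □

## 4. Systems of Linear Inequalities

By a *system* $Ax\ge v$ we mean the SFP in which $C$ is the whole space and $Q=\{y:y\ge v\}$, with the coordinatewise order. For systems we always take $\gamma=1$ and $x_0=0$.

Two operations will be used. Multiplying $v$ by $c>0$ multiplies the solutions and the iterates by $c$. On a direct sum of systems, the algorithm acts separately in each summand.

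*Example 4.1.* Given integers $\nu\ge1$ and $T\ge2$, put

$$m=2000\nu,\qquad M=\nu m,\qquad\phi=\frac\pi{2m},\qquad\lambda_i=\frac1{2^iT}\quad(1\le i\le M).$$

Note that $M\phi^2<1/800$. Let $e_0,\dots,e_\nu$ be the standard basis of $\mathbb R^{\nu+1}$. For $i=rm+s$ with $0\le r<\nu$ and $1\le s\le m$, define

$$u_i=-\sin(s\phi)\,e_r+\cos(s\phi)\,e_{r+1}.$$

The system $\mathcal S(\nu,T)$ consists of the inequalities

$$\sqrt{\lambda_i}\,\langle u_i,x+e_0\rangle\ge0,\qquad1\le i\le M.\tag{4.1}$$

It is solved, with equality in every row, by the unit vector $-e_0$. Its matrix satisfies $\|A\|^2\le\sum_i\lambda_i\le1/T$.

The weights make the inequalities act one after another, each on twice the time scale of the preceding one.

**Lemma 4.2.** *Apply* (1.3) *to $\mathcal S(\nu,T)$ with arbitrary $\alpha_n\in[0,1)$. Then $\|x_n\|\le2$ and $\|\nabla f(x_n)\|\le1/T$ for all $n$. Suppose in addition that, for some $p\ge0$,*

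$$\|x_p\|\le\frac1{10},\qquad\sum_{p\le n<p+2^{M+1}T}\alpha_n\le\frac1{125}.\tag{4.2}$$

*Then $\nu+1$ of the iterates with $p\le n<p+2^{M+1}T$ are at mutual distance at least $3/4$.*

*Proof.* Write $\xi_n=x_n+e_0$ and $t_-=\max\{-t,0\}$, and let

$$g(\xi)=\frac12\sum_{k=1}^M\lambda_k\langle u_k,\xi\rangle_-^2.$$

Then $f(x)=g(x+e_0)$, and the algorithm reads

$$\xi_{n+1}=\alpha_ne_0+(1-\alpha_n)\big(\xi_n-\nabla g(\xi_n)\big).\tag{4.3}$$

The Cauchy–Schwarz inequality gives $\|\nabla g\|^2\le2g/T\le g$. By convexity, for all $\xi$ and $y$,

$$\|\xi-\nabla g(\xi)-y\|^2\le\|\xi-y\|^2-g(\xi)+2g(y).\tag{4.4}$$

Taking $y=0$, we see by induction that $\|\xi_n\|\le1$. The first two assertions follow.

For the last assertion we compare $\xi_n$ with a point moving along a polygonal spiral. Set $y_0=e_0$ and, for $i=rm+s$ as above,

$$y_i=(\cos\phi)^i\big(\cos(s\phi)\,e_r+\sin(s\phi)\,e_{r+1}\big).$$

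With $\phi_i=(\cos\phi)^{i-1}\sin\phi\in(0,\phi]$, we have

$$y_i-y_{i-1}=\phi_iu_i,\qquad\langle u_i,y_i\rangle=0,\qquad\langle u_k,y_i\rangle\ge0\quad(k\le i).\tag{4.5}$$

The two equalities are computations in the plane of $e_r$ and $e_{r+1}$. If $k$ and $i$ have the same $r$, the last inner product is $(\cos\phi)^i\sin((i-k)\phi)\ge0$. Otherwise $y_i$ vanishes in the only negative coordinate of $u_k$, and all its coordinates are nonnegative.

Let $y$ lie on the segment $[y_{i-1},y_i]$. By (4.5), $\langle u_k,y\rangle\ge0$ for $k<i$, and $\langle u_i,y\rangle\le0$. For $k\ge i$ we have $|\langle u_k,y\rangle|\le\|y-y_k\|\le(k-i+1)\phi$. Hence

$$2g(y)\le\lambda_i\phi^2\sum_{k\ge0}(k+1)^22^{-k}=12\lambda_i\phi^2.\tag{4.6}$$

Put $t_0=p$ and $t_i=t_{i-1}+2^iT$, so that $t_M<p+2^{M+1}T$. Define

$$\zeta_n=y_{i-1}+\lambda_i(n-t_{i-1})(y_i-y_{i-1}),\qquad t_{i-1}\le n\le t_i.$$

For $t_{i-1}\le n<t_i$,

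$$\begin{aligned}\|\xi_n-\zeta_{n+1}\|^2-\|\xi_n-\zeta_n\|^2&=\lambda_i\phi_i\langle u_i,\zeta_n+\zeta_{n+1}-2\xi_n\rangle\\&\le2\lambda_i\phi\,\langle u_i,\xi_n\rangle_-\\&\le g(\xi_n)+2\lambda_i\phi^2.\end{aligned}\tag{4.7}$$

Apply (4.4) with $\xi=\xi_n$ and $y=\zeta_{n+1}$. Its term $-g(\xi_n)$ cancels the corresponding term in (4.7). Using (4.3), (4.6), the convexity of the squared norm and $\|e_0-\zeta_{n+1}\|\le2$, we arrive at

$$\|\xi_{n+1}-\zeta_{n+1}\|^2\le\|\xi_n-\zeta_n\|^2+14\lambda_i\phi^2+4\alpha_n.$$

Stage $i$ has $1/\lambda_i$ steps, and $\xi_p-\zeta_p=x_p$. Thus, for $p\le n\le t_M$,

$$\|\xi_n-\zeta_n\|^2\le\frac1{100}+\frac{14}{800}+\frac4{125}<\frac1{16}.$$

At the times $n=t_{rm}$, $0\le r\le\nu$, we have $\zeta_n=(\cos\phi)^{rm}e_r$, and $1-(\cos\phi)^{rm}\le M\phi^2/2<0.001$. So $\|\xi_n-e_r\|<0.251$ at these times. The corresponding iterates are at mutual distance greater than $\sqrt2-0.502>3/4$. □

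We now return to (2.1) and fit the spiral into a prescribed window. Let $\Lambda=3\cdot10^5$.

**Proposition 4.3.** *Let $\nu$ and $L$ be positive integers with $L\ge\ell_{j-1}$ and $\ell_j\ge Le^{\Lambda\nu^2}$. There is a finite system, with $\|A\|^2\le1/L$ and with a solution of norm one, for which the following hold.*

(a) *There are $\nu+1$ iterates with indices in $I_j$ at mutual distance at least $3/4$.*

(b) *From the first of these indices on, $\|x_{n+1}-x_n\|\le4/L$.*

*Proof.* Let $M=2000\nu^2$ and $k_s=2^{(M+7)s}L$ for $0\le s\le200$. Then $k_{200}\le Le^{\Lambda\nu^2}\le\ell_j$. By (2.3), there is an $s<200$ such that

$$\sum_{n_j+k_s\le n<n_j+k_{s+1}}\alpha_n\le\frac3{400}.$$

Take $\mathcal S(\nu,T)$ with $T=32k_s$, and let $p=n_j+k_s$. Since $p+2^{M+1}T\le n_j+k_{s+1}$, the second condition in (4.2) holds.

By Lemma 4.2, $\|x_{n+1}\|\le(1-\alpha_n)\|x_n\|+1/T$. Consequently $\|x_{n_{i+1}}\|\le e^{-1}\|x_{n_i}\|+\ell_i/T$ for every $i$. As $(\ell_i)$ is nondecreasing, induction gives $\|x_{n_j}\|\le2\ell_{j-1}/T$. Hence

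$$\|x_p\|\le\frac{2\ell_{j-1}+k_s}T\le\frac3{32}<\frac1{10},$$

and Lemma 4.2 proves (a).

For $n\ge p$, monotonicity and (2.3) give $\alpha_n\le3/(2k_s)$. Therefore $\|x_{n+1}-x_n\|\le2\alpha_n+1/T\le4/L$, which is (b). □

**Theorem 4.4.** *Assume* (2.1). *There is an absolute constant $c_0>0$ such that, for $0<\varepsilon\le\theta/1024$,*

$$\Phi(\varepsilon)\ge c_0\,\varepsilon^{-1}\sqrt{W(\lceil\varepsilon^{-2}\rceil)}.\tag{4.8}$$

*This remains true when the supremum defining $\Phi$ is restricted to finite systems of linear inequalities with $x_0=0$.*

*Proof.* Let $k=\lfloor(8\varepsilon)^{-2}\rfloor$. Then

$$k^{-1/2}\ge8\varepsilon,\qquad\lceil\varepsilon^{-2}\rceil\le128k,\qquad4/k\le\varepsilon\le\theta.\tag{4.9}$$

It is therefore enough to prove (4.8) with $W(k)$ in place of $W(\lceil\varepsilon^{-2}\rceil)$.

*Case 1: $W(k)\le4\Lambda k$.* By (4.9), it suffices to produce $k$ fluctuations. Let $c=k^{-1/2}$. For the scalar system $\sqrt\lambda\,x\ge\sqrt\lambda\,c$ with $0<\lambda\le\theta$, the iterates satisfy $0\le x_n\le n\lambda c$, and they tend to $c$ by Lemma 2.2.

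Put $t_0=0$. Given $t_{i-1}$, choose the $i$th scalar system with $\lambda$ so small that its iterate at time $t_{i-1}$ is at most $c/4$. Then choose $t_i>t_{i-1}$ at which its iterate is at least $3c/4$. The direct sum of $k$ such systems is normalized, and each pair $(t_{i-1},t_i)$ is an $\varepsilon$-fluctuation.

*Case 2: $W(k)>4\Lambda k$.* Take any set $S$ of $k$ indices with $\Sigma=\sum_{j\in S}w_j>4\Lambda k$. Put

$$L_j=\max\{\ell_{j-1},k\},\qquad\omega_j=\ln(L_{j+1}/L_j).$$

We have

$$w_j-1-\omega_j=\ln\min\{\ell_j,k\}-\ln\min\{\ell_{j-1},k\}\ge0,$$

and these differences add up to at most $\ln k$. Hence $\sum_{j\in S}\omega_j\ge\Sigma-2k\ge\Sigma/2$. For $S'=\{j\in S:\omega_j\ge\Sigma/(4k)\}$ it follows that

$$\frac\Sigma4\le\sum_{j\in S'}\omega_j\le\Sigma.\tag{4.10}$$

Let $j\in S'$. Then $\omega_j>\Lambda$, and in particular $\ell_j=L_je^{\omega_j}$. Set

$$\nu_j=\big\lfloor\sqrt{\omega_j/\Lambda}\big\rfloor\ge\frac12\sqrt{\omega_j/\Lambda},\qquad c_j=\sqrt{\omega_j/\Sigma}\in[4\varepsilon,1].$$

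Apply Proposition 4.3 with $\nu_j$ and $L_j$, and multiply the right-hand side of the resulting system by $c_j$. Form the direct sum over $j\in S'$. It is normalized, since $\|A\|^2\le1/k\le\theta$ and $\sum c_j^2\le1$.

During $I_j$, the $j$th component makes $\nu_j$ successive moves, each with displacement at least $3c_j/4\ge3\varepsilon$. Its individual steps during these moves have size at most $4/k\le\varepsilon$.

Subdivide a move of displacement $D$ by cutting whenever the distance from the preceding cut first reaches $\varepsilon$. Each completed piece is an $\varepsilon$-fluctuation with displacement less than $2\varepsilon$, and the remainder has displacement less than $\varepsilon$. The number of completed pieces is thus at least

$$\frac{D-\varepsilon}{2\varepsilon}\ge\frac D{3\varepsilon}\ge\frac{c_j}{4\varepsilon}.$$

The windows are disjoint, so these counts add. By (4.10), the full sequence has at least

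$$\sum_{j\in S'}\frac{\nu_jc_j}{4\varepsilon}\ge\frac1{8\varepsilon\sqrt{\Lambda\Sigma}}\sum_{j\in S'}\omega_j\ge\frac{\sqrt\Sigma}{32\sqrt\Lambda\,\varepsilon}$$

$\varepsilon$-fluctuations. Taking the supremum over $S$ completes the proof, also when $W(k)=\infty$. □

*Remark 4.5.* The lower bound does not come from a step size that is small relative to $1/\|A\|^2$. Adjoining a variable $x'$ and the inequality $\sqrt\theta\,x'\ge0$ makes $\gamma\|A\|^2=\theta$ and leaves the motion unchanged.

*Remark 4.6.* Linear equations behave differently. Suppose that $C=\mathscr H_1$, $Q$ is a point, $x_0=0$ and $\theta\le1$. Then $x_n=\varphi_n(\gamma A^*A)\tilde x$, where $\varphi_0=0$ and

$$\varphi_{n+1}(t)=(1-\alpha_n)\big((1-t)\varphi_n(t)+t\big).$$

Induction gives $0\le\varphi_n\le\varphi_{n+1}\le1$ on $[0,1]$. By the spectral theorem, the sum in (3.15) is at most $\|\tilde x\|^2$ for every sequence (2.1).

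## 5. The Choice of Parameters

The two bounds lead to a dichotomy. Either the algorithm obeys the same estimate as the curve, up to a constant, or it obeys no uniform fluctuation estimate for small $\varepsilon$.

**Theorem 5.1.** *Under* (2.1), *the following are equivalent.*

(a) *Condition* (1.5) *holds for some $\Omega$.*

(b) *$\sup_j\ell_j/\ell_{j-1}<\infty$.*

(c) *$\sup_{\varepsilon>0}\varepsilon^2\Phi(\varepsilon)<\infty$.*

(d) *$\Phi(3/4)<\infty$.*

*Suppose that they fail, and let $\psi:(0,1/4]\to(0,\infty)$ be any nonincreasing function. Then there is a normalized system $Ax\ge v$ in $\ell^2$, with $A$ compact, such that for every $\varepsilon\in(0,1/4]$ more than $\psi(\varepsilon)$ of its iterates are at mutual distance at least $\varepsilon$.*

*Proof.* Assume (a) and let $j\ge1$. Taking $m=n_{j-1}$ in (1.5) and using (2.3), we get $1/\alpha_{n_j+k}\le\Omega(2\ell_{j-1}+k)$. Summation over $I_j$ gives

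$$\ln\Big(1+\frac{\ell_j}{2\ell_{j-1}}\Big)\le\frac{3\Omega}2,$$

which proves (b).

Conversely, let $q$ be the supremum in (b), and let $m\le n$ with $m\in I_i$ and $n\in I_j$. By (2.3), $1/\alpha_n\le\ell_{j+1}$ and $\ell_{i-1}\le3/(2\alpha_m)$. If $j\le i+1$, then $\ell_{j+1}\le q^3\ell_{i-1}$. Otherwise $\ell_{j+1}\le q^2\ell_{j-1}\le q^2(n-m)$. Thus (a) holds with $\Omega=3q^3/2$.

By (3.15), (b) implies (c), and (c) clearly implies (d). Suppose that (b) fails. Since $\ell_j\to\infty$, Proposition 4.3 applies for every $\nu$ with arbitrarily large $L=\ell_{j-1}$. Hence (d) fails.

For the last assertion, choose for each $i\ge1$ such a system with $\nu\ge\psi(2^{-i-2})$ and $L\ge i/\theta$, and multiply its right-hand side by $2^{-i}$. The direct sum has a compact matrix with $\|A\|^2\le\theta$. By Example 4.1, its right-hand side is $Ax^*$ for a vector with $\|x^*\|^2=\sum_i4^{-i}<1$. So it is a normalized system in $\ell^2$. For $2^{-i-2}<\varepsilon\le2^{-i-1}$, the $i$th summand supplies the required iterates. □

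*Example 5.2.* Taking $m=0$ in (1.5) shows that $\inf_n(n+1)\alpha_n>0$ is necessary for a uniform bound. The harmonic parameters suggested in [6] thus have the fastest possible order of decay.

The loss on approaching this boundary can be computed. Let $\alpha_n=c/(n+2)$ with $0<c\le1$. By (2.3),

$$\frac1c\le\ln\frac{n_{j+1}+1}{n_j+1}\le\frac3c.$$

Hence $1-e^{-1}\le\ell_j/(n_{j+1}+1)\le1$ for $j\ge-1$, and $1/c\le w_j\le5/c$ for $j\ge0$. Theorems 3.3 and 4.4 give

$$\Phi(\varepsilon)\asymp c^{-1/2}\varepsilon^{-2},\qquad0<\varepsilon\le\theta/1024,$$

with constants depending only on $\theta$.

Slow decay alone is not sufficient. Taking $n=m+1$ in (1.5) shows that $\inf_n\alpha_{n+1}/\alpha_n>0$ is also necessary, and piecewise constant sequences can violate this while decreasing as slowly as we please.

Finally, Example 4.1 measures how quickly Hundal's phenomenon can develop without damping.

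**Corollary 5.3.** *Let $\Phi_N$ be the largest number of $(3/4)$-fluctuations among the iterates $x_0,\dots,x_N$ of Byrne's algorithm* (1.2), *over all normalized problems. Then $\Phi_N\asymp\sqrt{\ln N}$ as $N\to\infty$, with constants depending only on $\theta$. The lower bound holds for finite systems of linear inequalities.*

*Proof.* Apply Lemma 4.2 with $\alpha_n=0$, $p=0$, $T=\lceil2/\theta\rceil$, and the largest $\nu$ such that $2^{2000\nu^2+1}T\le N$. This gives the lower bound.

The upper bound is the standard energy estimate. Lemma 3.1 with $\beta=b=0$ yields

$$2\kappa\sum_{n\ge0}(n+1)\|x_{n+1}-x_n\|^2\le\sum_{n\ge0}F_0(x_n)\le\Big(\theta+\frac1\kappa\Big)\|x_0-\tilde x\|^2.$$

By the Cauchy–Schwarz inequality, the first $N$ steps have total length at most $K\sqrt{1+\ln N}$. □

*Remark 5.4.* The assumptions $\alpha_0\le1/2$ and $x_0\in C$ hold after finitely many steps are discarded. Monotonicity of $(\alpha_n)$ is a real restriction: the theorem of Wang and Xu also covers some nonmonotone sequences, and we have not determined $\Phi$ for those.
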